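\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{\omega}}

\begin{document}

\title{Are Pairs Enough?\\ A Correction and a Short Proof\\ of the Affirmative Action Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Correction and a Short Proof of the Affirmative Action Theorem}
\institute{}
\maketitle

\begin{abstract}
The Affirmative Action assumption says that every unbiased decision can be obtained from biased probabilities through group-specific thresholds. Favier and Calders characterize it by two conditions: bias creates no new zero probabilities, and it preserves the order of probability ratios within each group. We show that this equivalence is false as printed. Necessity fails only for ties at the ratios $0$ and $\infty$, but sufficiency fails for three labels even when all probabilities are positive. We then give a short proof of a corrected equivalence, valid for every feature space and any number $n$ of labels. It has a single condition, on tuples of at most $n$ individuals; apart from the exceptional ties, the two original conditions are its cases for one and two individuals. The proof multiplies ratios around cycles, and needs neither Weller's Theorem nor the construction of a biasing function. We deduce that pairs do suffice for binary labels, under the hypothesis that the original proof uses implicitly, and whenever the fair probabilities have full support in each group.
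\end{abstract}

\section{Introduction}
A common way to correct a classifier trained on biased data is to give each sensitive group its own thresholds. Whether this can recover the decisions that one would have taken on unbiased data depends on how the bias acts.

Favier and Calders~\cite{FC} call the belief that it always can the \emph{Affirmative Action} assumption. Their main theorem~\cite[Theorem~2]{FC} identifies this assumption with a form of monotonicity, which is tested on pairs of individuals from the same group. Their argument uses both directions of Weller's Theorem on fair division. It treats two necessary conditions separately, each with its own degenerating sequence of thresholds. For the converse, it constructs a biasing function and transports monotone sequences of thresholds through it.

Our aim is a simpler proof. We cannot prove the statement exactly as printed, because it has counterexamples with two and three individuals per group (Section~\ref{sec:assumptions}). We prove the following instead.
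\begin{itemize}
\item Theorem~\ref{thm:main} characterizes Affirmative Action in the full generality of~\cite{FC}, with no additional hypothesis.
\item Theorem~\ref{thm:pairs} recovers the original conditions. They are always necessary, except at ties at $0$ and $\infty$. They are sufficient in three settings, one of which is the setting in which the original argument works.
\end{itemize}
Both directions rest on one elementary fact: thresholds exist exactly when nothing is gained by passing individuals around a cycle of labels. A pair of individuals tests a cycle of length two. The remaining question is when the longer cycles matter.

\section{Related Work}
The setting and the assumptions are those of~\cite{FC}. The same authors develop the link between classification and cake-cutting in~\cite{FCcherry} and return to the assumptions in an extended abstract~\cite{FCewaf}. We are not aware of another proof of their theorem or of an earlier correction.

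Our tools come from fair division, with labels in the role of players. The description of Pareto maximal divisions by weights goes back to Weller~\cite{Weller}. Barbanel~\cite{Barbanel} treats it with sequences of weights, and also characterizes maximality through cyclic trades. For finitely many objects, see Bogomolnaia et al.~\cite{BMSY} and Sandomirskiy and Segal-Halevi~\cite[Lemmas~2.1 and~2.3]{SS}. The latter point out, after their Corollary~2.4, that pairwise thresholds do not guarantee optimality for three or more players. This is the phenomenon behind our Example~\ref{ex:cycle}.

Accordingly, we do not claim our lemmas as new. Lemma~\ref{lem:potential} is the classical construction of a potential from optimal paths, familiar from cyclic monotonicity~\cite{Rockafellar} and used in~\cite{SS}. Lemma~\ref{lem:trade} is the cyclic trade argument on a general probability space. The decisions in Lemma~\ref{lem:test} extend the test decisions that~\cite{FC} uses for one and two labels. We prove all three in full. Our contribution consists of the counterexamples, the corrected statements, and their derivation from these facts.

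\section{Notation and Problem Setting}
Let $(X,\mu)$ be a probability space, partitioned into finitely many \emph{sensitive groups} of positive measure. There are $n\geq2$ labels, indexed by $[n]$. We write $\Delta^n$ for the set of probability vectors in $\mathbb R^n$ and $\be_1,\dots,\be_n$ for its vertices. A vector is \emph{positive} if all its coordinates are. The \emph{fair} and \emph{unfair} probabilities are measurable maps $f,u\colon X\to\Delta^n$; in the notation of~\cite{FC}, $f_i(x)=p_f(y_i\vert x)$ and $u_i(x)=p_u(y_i\vert x)$. The letter $p$ stands for either map, and
\[
r^p_{ij}(x):=p_j(x)/p_i(x),
\]
where $c/0=\infty$ for $c>0$. For tuples of individuals, ``almost every'' refers to the product measure.

A \emph{decision} on $U\subseteq X$ is a measurable map $\bd\colon U\to\Delta^n$. Its value for label $i$ is $V_i^p(\bd):=\int_U d_i\,p_i\,d\mu$.

\begin{definition}[Maximal and Unbiased Decisions]
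A decision is \emph{$p$-maximal} if no decision increases one of its values $V_i^p$ without decreasing another. It is \emph{unbiased} if it is $f$-maximal and $\bd(x)$ is a function of $f(x)$.
\end{definition}

\begin{definition}[Association]
A sequence $(\bw^{(k)})_{k\in\NN}$ of positive vectors in $\Delta^n$ is \emph{well-behaved} if each ratio $\omega_i^{(k)}/\omega_j^{(k)}$ converges in $[0,\infty]$. A decision $\bd$ on $U$ is \emph{$p$-associated} if there is such a sequence with the following property: for almost every $x\in U$ and every $i$ with $d_i(x)>0$,
\begin{equation}\label{eq:assoc}
p_j(x)/\omega_j^{(k)}\leq p_i(x)/\omega_i^{(k)}\qquad\text{for all }j\in[n]\text{ and all large }k.
\end{equation}
How large $k$ must be may depend on $x$.
\end{definition}
In~\cite{FC} the inequality is written $p_i(x)/p_j(x)\geq\omega^{(k)}_i/\omega^{(k)}_j$. Both forms force $p_i(x)>0$, because some $p_j(x)$ is positive, and so they are equivalent.

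A \emph{cycle} in $I\subseteq[n]$ is a list of $m\geq2$ distinct labels $i_1,\dots,i_m\in I$. Its \emph{product} in a matrix $(a_{ij})_{i,j\in I}$ with entries in $[0,\infty)$ is $a_{i_1i_2}a_{i_2i_3}\cdots a_{i_mi_1}$. The matrix is \emph{gain-free} if every cycle has product at most $1$.

\begin{definition}[Stable Tuples]
Let $\emptyset\neq I\subseteq[n]$. A tuple $(x_i)_{i\in I}$ of individuals is \emph{$p$-stable} if $p_i(x_i)>0$ for all $i\in I$ and the matrix $\big(r^p_{ij}(x_i)\big)_{i,j\in I}$ is gain-free. A decision $\bd$ \emph{selects} the tuple if $d_i(x_i)>0$ for all $i\in I$.
\end{definition}
One should think of $x_i$ as an individual who receives label $i$. Then $r^p_{ij}(x_i)$ is what label $j$ gains, per unit lost by label $i$, when $x_i$ is relabeled $j$.

\section{The Group Fairness Assumptions}\label{sec:assumptions}
\begin{definition}[Affirmative Action]
For every unbiased decision $\bd$ on $X$ and every sensitive group $A$, the restriction $\bd|_A$ is $u$-associated.
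\end{definition}

\begin{definition}[Double Standard]
For every $u$-maximal decision $\bd$ on $X$ and every sensitive group $A$, the restriction $\bd|_A$ is $f$-associated.
\end{definition}

Theorem~2 of~\cite{FC} asserts that Affirmative Action is equivalent to the following two conditions.
\begin{description}
\item[(C1)] For all $i$ and almost all $x\in X$, if $u_i(x)=0$ then $f_i(x)=0$.
\item[(C2)] For every group $A$, all $i\neq j$, and almost all $(x,x')\in A^2$,
\[
r^f_{ij}(x)\leq r^f_{ij}(x')\ \Rightarrow\ r^u_{ij}(x)\leq r^u_{ij}(x').
\]
\end{description}
Both implications fail, and neither failure depends on a convention about division by zero.

\begin{example}[The conditions are not sufficient]\label{ex:cycle}
Let $n=3$, and let each group consist of three equally likely individuals as follows.
\begin{center}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{ccccc}
\toprule
 & $8f$ & $8u$ & $r^f_{12}$ & $r^u_{12}$\\
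\midrule
$x_1$ & $(4,3,1)$ & $(3,4,1)$ & $3/4$ & $4/3$\\
$x_2$ & $(1,4,3)$ & $(1,3,4)$ & $4$ & $3$\\
$x_3$ & $(3,1,4)$ & $(4,1,3)$ & $1/3$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
Condition (C1) is clear. Both ratios increase strictly along $x_3,x_1,x_2$, so (C2) holds for $(i,j)=(1,2)$. The other pairs of labels follow by cyclic symmetry and by taking reciprocals.

The decision $\bd(x_i)=\be_i$ picks the label of largest fair probability. It maximizes $\sum_iV_i^f$ and is therefore unbiased. If it were $u$-associated on a group, then \eqref{eq:assoc} would give a positive vector $\bw$ for which $\omega_2/\omega_1$, $\omega_3/\omega_2$ and $\omega_1/\omega_3$ are all at least $4/3$. But their product is $1$. Hence Affirmative Action fails.
\end{example}

\begin{example}[Condition (C2) is not necessary]\label{ex:tie}
Let $n=2$ and $f\equiv(1,0)$. Let each group consist of two equally likely individuals with $u(x)=(1/3,2/3)$ and $u(x')=(1/2,1/2)$. The only unbiased decision is $\bd\equiv\be_1$. It is $u$-associated through the constant sequence $(1/3,2/3)$, so Affirmative Action holds. Yet $r^f_{12}(x)=r^f_{12}(x')=0$, while $r^u_{12}(x)=2>1=r^u_{12}(x')$.
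\end{example}

The second example calls for only a small change.
\begin{description}
\item[(C2$'$)] Condition (C2), required only of pairs with $f_i(x)>0$ and $f_j(x')>0$.
\end{description}
This discards exactly the premises that read $0\leq0$ or $\infty\leq\infty$ or involve $0/0$. When $f$ is positive almost everywhere, (C2$'$) and (C2) coincide. The first example shows that we must also take longer cycles into account.

\section{Consequences of the Fairness Assumptions}
\subsection{Preliminary Results}
We first relate cycles to thresholds, for matrices and then for decisions.

\begin{lemma}\label{lem:potential}
A matrix $(a_{ij})_{i,j\in I}$ with entries in $[0,\infty)$ is gain-free if and only if there is $\bw\in(0,\infty)^I$ with $a_{ij}\leq\omega_j/\omega_i$ for all $i\neq j$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Multiply the inequalities around a cycle.

$(\Rightarrow)$ Let $\omega_j$ be the largest product of off-diagonal entries along a walk ending at $j$, where the walk with no steps has product $1$. The maximum exists, since deleting a cycle from a walk does not decrease its product. Appending the step $i\to j$ to a best walk ending at $i$ gives $\omega_ia_{ij}\leq\omega_j$.
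\qed\end{proof}

\begin{lemma}[Maximal $\Rightarrow$ Stable $\Leftrightarrow$ Associated]\label{lem:trade}
For a decision $\bd$ on $U$, consider the following statements.
\begin{enumerate}
\item[(a)] $\bd$ is $p$-maximal.
\item[(b)] For every $I$, almost every tuple in $U^I$ selected by $\bd$ is $p$-stable.
\item[(c)] $\bd$ is $p$-associated.
\end{enumerate}
Then (a) implies (b), and (b) is equivalent to (c).
\end{lemma}
\begin{proof}
Put $E_i:=\{x\in U\colon d_i(x)>0\}$.

$(a\Rightarrow b)$ We have $p_i>0$ almost everywhere on $E_i$. Otherwise, spreading the mass $d_i$ equally over all labels on $E_i\cap\{p_i=0\}$ would lower no value and raise their sum.

Suppose that (b) fails. Then a set of selected tuples of positive measure has a cycle with product above $1$, and the product stays above $1$ when the factors are rounded down to close enough rationals. There are countably many cycles and rational factors. So there are a cycle, say $1,\dots,m$ with indices modulo $m$, and numbers $c_i>0$ with $c_1\cdots c_m>1$, such that each set $S_i:=E_i\cap\{p_{i+1}\geq c_ip_i>0\}$ has positive measure. For $\varepsilon_i\in(0,1)$, consider the decision
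\[
\bd+\sum_{i=1}^m\varepsilon_i\,d_i\,\mathbf 1_{S_i}\,(\be_{i+1}-\be_i).
\]
The $i$-th term costs label $i$ the amount $\ell_i:=\varepsilon_i\int_{S_i}d_ip_i\,d\mu>0$ and gives label $i+1$ at least $c_i\ell_i$. Choose small $\varepsilon_i$ with $\ell_{i+1}=c_i\ell_i$ for $i<m$. Then no label loses, and label $1$ gains at least $(c_1\cdots c_m-1)\ell_1>0$. This contradicts (a).

$(b\Rightarrow c)$ Let $a^{(k)}_{ij}\leq k$ be the essential supremum of $r^p_{ij}$ on $E_i\cap\{p_i\geq1/k\}$, or $0$ if this set is null. The factors of a cycle product depend on separate coordinates of the tuple, so they can approach their essential suprema simultaneously. By (b), the matrix $a^{(k)}$ is therefore gain-free. Take $\bw^{(k)}$ from Lemma~\ref{lem:potential}, scaled to lie in $\Delta^n$. By (b) for $I=\{i\}$, almost every $x\in E_i$ has $p_i(x)\geq1/k$ for all large $k$. This gives \eqref{eq:assoc} outside a countable union of null sets. Since $[0,\infty]$ is compact, a subsequence is well-behaved.

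$(c\Rightarrow b)$ For almost every selected tuple, one large $k$ satisfies \eqref{eq:assoc} at all the $x_i$. Then $p_i(x_i)>0$, and Lemma~\ref{lem:potential} applies with $\bw^{(k)}$.
\qed\end{proof}

We also need a supply of unbiased decisions. Given $\bw\in(0,\infty)^I$, let $M(x):=\max_{i\in I}f_i(x)/\omega_i$. If $M(x)>0$, let $\bd^{\bw}(x)$ be uniform on the labels in $I$ that attain this maximum. If $M(x)=0$, let it be uniform on the labels $j\in[n]$ that maximize $f_j(x)$.

\begin{lemma}\label{lem:test}
The decision $\bd^{\bw}$ is unbiased.
\end{lemma}
\begin{proof}
It is a function of $f$. Suppose that $V_i^f(\bd)\geq V_i^f(\bd^{\bw})$ for all $i\in[n]$. Pointwise, $\sum_{i\in I}d_if_i/\omega_i\leq M$, with equality for $\bd^{\bw}$. Integrating shows that the two decisions have the same values for $i\in I$, and that $\bd$ also attains equality almost everywhere. Thus, up to a null set, $\bd$ uses labels outside $I$ only where $M=0$. Consequently
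\[
\sum_{j\notin I}V_j^f(\bd)\leq\int_{\{M=0\}}\max_j f_j\,d\mu=\sum_{j\notin I}V_j^f(\bd^{\bw}),
\]
and the remaining values agree as well.
\qed\end{proof}

\subsection{The Main Consequence}
\begin{theorem}\label{thm:main}
Affirmative Action is equivalent to the following condition.
\begin{description}
\item[(S)] For every sensitive group $A$ and every non-empty $I\subseteq[n]$, almost every $f$-stable tuple in $A^I$ is $u$-stable.
\end{description}
\end{theorem}
\begin{proof}
$(\Leftarrow)$ Let $\bd$ be $f$-maximal. By Lemma~\ref{lem:trade}, almost every tuple in $A^I$ that it selects is $f$-stable, and hence $u$-stable. By the same lemma, $\bd|_A$ is $u$-associated.

$(\Rightarrow)$ Fix $A$ and $I$. By Lemma~\ref{lem:test}, Affirmative Action and Lemma~\ref{lem:trade}, almost every tuple in $A^I$ selected by a given $\bd^{\bw}$ is $u$-stable. It is therefore enough to find countably many $\bw$ whose decisions together select almost every $f$-stable tuple.

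Let $T\subseteq[0,\infty)$ consist of the rationals and of the values that some $r^f_{ij}$ takes on a set of positive measure. This set is countable. For each gain-free matrix in $T^{I\times I}$, fix one $\bw$ as in Lemma~\ref{lem:potential}.

For almost every $f$-stable tuple, each cycle with product exactly $1$ has all its factors in $T$. This follows from Fubini's Theorem: once the other coordinates are fixed, at most one value of the factor $r^f_{ij}(x_i)$ makes the product $1$, and a value outside $T$ is taken only on a null set. In the matrix of such a tuple, we can thus round the entries outside $T$ up to nearby rationals and remain gain-free. The vector $\bw$ fixed for the rounded matrix satisfies $r^f_{ij}(x_i)\leq\omega_j/\omega_i$ for all $i,j\in I$. Hence $\bd^{\bw}$ selects the tuple.
\qed\end{proof}

This completes the characterization. We now return to the conditions of~\cite{FC}.

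\begin{theorem}\label{thm:pairs}
Affirmative Action implies (C1) and (C2$'$). The converse holds in each of the following cases.
\begin{enumerate}
\item There are two labels.
\item On each group, $u=\beta(f)$ almost everywhere for a map $\beta\colon\Delta^n\to\Delta^n$ that obeys the conditions on the whole simplex. That is, for all $i,j$, all $t\in\Delta^n$ with $t_i>0$ and all positive $\bw\in\Delta^n$, we have $\beta_i(t)>0$ and
\[
t_j/t_i\leq\omega_j/\omega_i\ \Rightarrow\ \beta_j(t)/\beta_i(t)\leq\beta_j(\bw)/\beta_i(\bw).
\]
\item On each group, the distribution of $f$ has support $\Delta^n$.
\end{enumerate}
In these cases, if $f$ is also positive almost everywhere, Theorem~2 of~\cite{FC} holds as printed.
\end{theorem}
\begin{proof}
Condition (S) for $|I|=1$ is (C1). A pair $(x_i,x_j)=(x,x')$ is $p$-stable exactly when $p_i(x)>0$, $p_j(x')>0$ and $r^p_{ij}(x)\leq r^p_{ij}(x')$. So, given (C1), condition (S) for $|I|=2$ is (C2$'$). This proves necessity and Case~1.

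For the other cases, fix a group $A$ and an $f$-stable tuple in $A^I$. By (C1), we may assume that $u_i(x_i)>0$ for $i\in I$. Lemma~\ref{lem:potential} gives $\bw$ with $r^f_{ij}(x_i)\leq\omega_j/\omega_i$ for $i,j\in I$. Extend and scale it to a positive vector in $\Delta^n$.

\emph{Case 2.} For almost every such tuple, $r^u_{ij}(x_i)\leq\beta_j(\bw)/\beta_i(\bw)$. The tuple is then $u$-stable by Lemma~\ref{lem:potential}.

\emph{Case 3.} We may assume that $n\geq3$. Sample an independent sequence from $\mu(\cdot\mid A)$, and let $Z$ be the set of its terms at which $f$ is positive. By full support and Fubini's Theorem, we can fix an outcome such that $f(Z)$ is dense in $\Delta^n$, $u$ is positive on $Z$, and (C2$'$) holds for all pairs $(x,z)$ with $z\in Z$, both for every $x\in Z$ and for almost every $x\in A$. For $i\neq j$ and $a>0$, put
\[
g_{ij}(a):=\inf\{r^u_{ij}(z)\colon z\in Z,\ r^f_{ij}(z)>a\}.
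\]
For each $x$ as above with $f_i(x)>0$,
\begin{equation}\label{eq:g}
r^f_{ij}(x)\leq a\ \Rightarrow\ r^u_{ij}(x)\leq g_{ij}(a).
\end{equation}
By density and (C2$'$), the function $g_{ij}$ is positive, finite and non-decreasing, and $r^u_{ij}(z)\to g_{ij}(a)$ when $r^f_{ij}(z)$ tends to $a$ strictly from above. For distinct $i,j,k$, let $r^f_{ij}(z)$ and $r^f_{jk}(z)$ tend in this way to $a$ and $b$. We obtain Pexider's equation
\[
g_{ij}(a)\,g_{jk}(b)=g_{ik}(ab).
\]
Given $a$, choose $b$ so that the monotone function $g_{ik}$ is continuous at $ab$. This shows that $g_{ij}$ is continuous at every $a$.

If $z\in Z$ and $a'<a=r^f_{ij}(z)$, then $g_{ij}(a')\leq r^u_{ij}(z)\leq g_{ij}(a)$. By continuity, $g_{ij}(r^f_{ij}(z))=u_j(z)/u_i(z)$. Letting $f(z)\to\bw$, we see that the numbers $g_{ij}(\omega_j/\omega_i)$ have product $1$ around every cycle. By \eqref{eq:g}, for almost every tuple they bound the entries $r^u_{ij}(x_i)$ from above, so the tuple is $u$-stable.
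\qed\end{proof}

The companion statements of~\cite{FC} are corrected in the same way.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:pairs} hold for the Double Standard assumption, with $f$ and $u$ exchanged.
\end{corollary}
\begin{proof}
The sufficiency proof in Theorem~\ref{thm:main} covers every maximal decision, and the necessity proof uses only maximal decisions. Both therefore apply after the exchange, and so does the deduction of Theorem~\ref{thm:pairs}.
\qed\end{proof}

\begin{corollary}\label{cor:binary}
For $n=2$, write $s_f:=f_2$ and $s_u:=u_2$ for the two scores. Affirmative Action is equivalent to the following conditions, for each group $A$ and almost all $x,x'\in A$.
\begin{enumerate}
\item If $s_u(x)\in\{0,1\}$, then $s_f(x)=s_u(x)$.
\item If $s_f(x)\leq s_f(x')$, and these scores are neither both $0$ nor both $1$, then $s_u(x)\leq s_u(x')$.
\end{enumerate}
\end{corollary}
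\begin{proof}
These are (C1) and (C2$'$), because $s\mapsto s/(1-s)$ is strictly increasing from $[0,1]$ to $[0,\infty]$.
\qed\end{proof}

\section{Discussion}
Each counterexample corresponds to one step of the original proof. Its necessity argument builds a positive vector from a threshold $t$, which requires $0<t<\infty$. In Example~\ref{ex:tie} the only available threshold is $0$. Its sufficiency argument obtains a biasing function on the values that $f$ takes, and then uses it, in~\cite[Equation~(1)]{FC} and afterwards, at threshold vectors that need not be such values. Case~2 of Theorem~\ref{thm:pairs} states this extension as a hypothesis. Example~\ref{ex:cycle} shows that it does not follow from (C1) and (C2).

In fact, no condition that refers only to the zeros of the probabilities and to the orderings of individuals by their ratios can characterize Affirmative Action. In Example~\ref{ex:cycle}, replacing $u$ by $f$ changes none of these data, but makes (S) true.

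Nor can the longest tuples be omitted from (S). For $n\geq3$, let each group consist of equally likely individuals $z_1,\dots,z_n$ with
\[
f(z_i)=(2\be_i+\be_{i+1})/3,\qquad u(z_i)=(\be_i+2\be_{i+1})/3,
\]
where indices are taken modulo $n$. The two maps have the same zeros, and non-zero ratios link only neighboring labels. Under either map, a cycle of length less than $n$ thus has product $0$, unless it has length two and uses the same individual twice, in which case its product is $1$. So (S) holds for $|I|<n$. The tuple $(z_i)_{i\in[n]}$ has just one cycle with non-zero product. That product is $2^{-n}$ under $f$ and $2^n$ under $u$, so (S) fails for $I=[n]$.

\section{Conclusions}
Affirmative Action holds exactly when bias preserves stable tuples within each group. The proof uses one cyclic trade, one maximum over paths and one rounding argument. For the conclusions of~\cite{FC}, there are two outcomes.
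\begin{itemize}
\item Their central message stands. Relying on group-specific thresholds commits one to monotonic bias, except among individuals tied at an extreme fair ratio.
\item The converse needs care. Conditions (C1) and (C2$'$) justify thresholds for two labels, or when the fair probabilities of each group have full support. In general, cycles of every length up to $n$ have to be considered.
\end{itemize}

\end{document}
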